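# A Cellwise Robust and Nearly Minimax Approach to Sparse Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran & Yu (2022) proved that their tuning-free graphical Rank Lasso estimates a well-conditioned precision matrix, with degree $s$ and matrix $\ell_1$ norm $M_d$, at the rate $sM_d\sqrt{(\log d)/n}$ from exactly Gaussian data. We allow an adversary to overwrite a fraction $\varepsilon$ of every column of the data matrix, so that possibly no observation is clean. A clipped version of their estimator then has error of order $s\{\sqrt{(\log d)/n}+\varepsilon\log(1/\varepsilon)\}$ in the matrix $\ell_1$ and spectral norms. It is computed by linear programming. The factor $M_d$ disappears from both terms, which no guarantee based only on entrywise covariance accuracy can achieve. We also determine the minimax cost of contamination up to the factor $\log(1/\varepsilon)$. It is $s\varepsilon$ in the $\ell_1$ norm, $\sqrt s\min(M_d,\sqrt s)\,\varepsilon$ in the spectral norm, and $\sqrt d\,\varepsilon$ in the Frobenius norm. The last two rates are attained by a second estimator, which uses exhaustive search.

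## 1. Introduction

A Gaussian graphical model records the conditional dependences of a vector $Z\sim N_d(0,\Sigma)$ in the nonzero entries of $\Omega=\Sigma^{-1}$. If each variable has at most $s$ neighbors, $\Omega$ can be estimated from far fewer than $d$ observations. One way is to run a sparse regression for each column (Meinshausen & Bühlmann, 2006; Yuan, 2010; Sun & Zhang, 2013).

Tran & Yu (2022) use the Rank Lasso of Wang et al. (2020) for these regressions. Their estimator, gRankLasso, obtains its penalties by simulating random permutations. Their main theorem bounds its error by $CsM_d\sqrt{(\log d)/n}$ when $\|\Omega\|_1\le M_d$ and $s^2\log d=o(n)$. Robustness is supported by experiments, while the theorem requires Gaussian data. For such data, the scaled Lasso attains the smaller rate $s\sqrt{(\log d)/n}$ (Sun & Zhang, 2013).

With many variables, gross errors often affect individual cells of the data matrix, and a small fraction of bad cells can reach every row (Alqallaf et al., 2009; Hubert et al., 2026). The usual remedy is to estimate each covariance robustly and pass the result to CLIME or the graphical lasso (Öllerer & Croux, 2015; Loh & Tan, 2018; Katayama et al., 2018). The entrywise bounds of Loh & Tan (2018), combined with the analysis of CLIME by Cai et al. (2011), give the rate $sM_d^2\{\sqrt{(\log d)/n}+\varepsilon\}$. Even with bounded eigenvalues, $M_d$ can be of order $\sqrt s$.

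**Contributions:** We strengthen the main theorem of Tran & Yu (2022) in three ways. The data may be corrupted adversarially in every column, the rate loses the factor $M_d$, and the sample size need only be of order $s\log d$. Run with no input but the data, our estimator keeps the Gaussian rate $s\sqrt{(\log d)/n}$ with $\sqrt{n\log d}/\log n$ arbitrary cells in each column. We then prove upper and lower bounds on the cost of contamination in three norms, matching up to $\log(1/\varepsilon)$. They show that $M_d$ does affect the minimax rate, but only through the contamination term in the spectral norm.

**Notation:** For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_2$ are operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. We write $A_{*,j}$ for column $j$ of $A$, and $A_{*,-j}$ for the remaining columns. The restriction of a vector $x$ to an index set $J$ is $x_J$. Throughout, $d\ge3$ and

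$$\delta=\sqrt{\frac{\log d}{n}},\qquad \bar\varepsilon=\varepsilon\log(1/\varepsilon),\qquad \Delta=\delta+\bar\varepsilon,$$

with $\bar\varepsilon=0$ when $\varepsilon=0$.

## 2. Method

### 2.1. Column-by-column estimation from corrupted cells

Let $Z\in\mathbb R^{n\times d}$ have independent $N_d(0,\Sigma)$ rows, and let $0\le\varepsilon\le1/20$. We observe a matrix $X$ such that

$$|\{l:X_{lj}\ne Z_{lj}\}|\le\varepsilon n\qquad\text{for every }j. \tag{1}$$

The positions and values of the altered cells may depend on all of $Z$ and on additional randomness.

The clean data follow the regressions

$$Z_{*,j}=Z_{*,-j}\beta^{(j)}+\eta^{(j)},\qquad \Omega_{jj}=\sigma_j^{-2},\qquad \Omega_{-j,j}=-\sigma_j^{-2}\beta^{(j)}, \tag{2}$$

where $\eta^{(j)}\sim N_n(0,\sigma_j^2I)$ is independent of $Z_{*,-j}$. The rank loss of a residual vector $x$ is

$$Q(x)=\frac1{n(n-1)}\sum_{l\ne l'}|x_l-x_{l'}|=\max_\pi\phi_\pi^Tx,\qquad (\phi_\pi)_l=\frac{2\{2\pi(l)-n-1\}}{n(n-1)}. \tag{3}$$

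The maximum is over permutations and is attained at the ranks of $x$. The function $Q$ is a seminorm, and $Q(x)\le2\|x\|_1/n$.

### 2.2. The proposed method: clipped gRankLasso

**Algorithm 1.** The inputs are $X$ and the bound $\varepsilon$.

1. Set $\hat v=2\max_j\operatorname{median}_l|X_{lj}|$ and $L=\sqrt{2\log(1/\varepsilon)}$. Clip every cell of $X$ to $[-\hat vL,\hat vL]$, obtaining $Y$. Set $\hat\zeta=3\hat v(\bar\varepsilon+\delta^2)$. If $\varepsilon=0$, use $Y=X$ and $\hat\zeta=0$ instead.
2. Draw independent uniform permutations $\pi_1,\dots,\pi_{d^2}$ and set
$$\lambda_j=2\max_b\|Y_{*,-j}^T\phi_{\pi_b}\|_\infty+8\hat\zeta.$$
3. For each $j$, compute
$$\hat\beta^{(j)}\in\operatorname*{argmin}_\beta\{Q(Y_{*,j}-Y_{*,-j}\beta)+\lambda_j\|\beta\|_1\},\qquad \hat\sigma_j=\frac{\sqrt\pi}2Q(Y_{*,j}-Y_{*,-j}\hat\beta^{(j)}).$$
Substitute these in (2) to obtain $\check\Omega$.
4. As in Yuan (2010), return a symmetric matrix $\hat\Omega$ closest to $\check\Omega$ in $\|\cdot\|_1$.

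Steps 3 and 4 are linear programs. At $\varepsilon=0$, the regressions are those of gRankLasso with simulation settings $c=2$, $\alpha=0$ and $B=d^2$.

Clipping ensures that a bad cell moves a residual only in proportion to its regression coefficient. The rank loss then limits the effect of both kinds of displacement: a small one changes few ranks, and a large one has a bounded score.

### 2.3. A second estimator

For the sharp spectral and Frobenius rates, we search for a repaired data matrix that behaves like a Gaussian sample. This adapts the resilience principle of Steinhardt et al. (2018).

Let $\mathcal U$ be the set of unit vectors with at most $2s+1$ nonzero entries. Consider pairs $(Z',\Omega')$ in which $\Omega'$ belongs to the class $\mathcal M(s,M_d)$ of Section 3, and (1) holds with $Z'$ in place of $Z$. Call such a pair *regular* if

$$\begin{gathered}|u^T(Z'^TZ'/n-\Omega'^{-1})w|\le K\sqrt s\,\delta,\\ \|(Z'_{*,i})_J\|_2^2\le Kn(\bar\varepsilon+\delta^2),\qquad \|(Z'w)_J\|_2^2\le Kn(\bar\varepsilon+s\delta^2)\end{gathered} \tag{4}$$

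for all $u\in\mathcal U$, $w\in\mathcal U\cup\Omega'\mathcal U$, $i\le d$ and $|J|\le2\varepsilon n$. Here $K$ is a large constant depending only on the eigenvalue bound of the class.

Let $\tilde\Omega$ be the second component of any regular pair, or $I$ if there is none. This estimator uses the class parameters, and we know no polynomial-time algorithm for it.

## 3. Theoretical analysis

We use the class of Tran & Yu (2022). Fix $\xi>1$, and let $s\ge1$. The class $\mathcal M(s,M_d)$ consists of the symmetric matrices with eigenvalues in $[\xi^{-1},\xi]$, at most $s$ nonzero off-diagonal entries per column, and $\|\Omega\|_1\le M_d$. Put

$$M_*=\min(M_d,\sqrt s).$$

Since $\|\Omega\|_1\le\xi\sqrt{s+1}$, every member satisfies $\|\Omega\|_1\le2\xi M_*$. Constants $c$ and $C$ are positive, depend only on $\xi$, and may change between occurrences. Our conditions are:

(C1) $\Omega\in\mathcal M(s,M_d)$, and $X$ satisfies (1).

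(C2) $\sqrt s\,\Delta\le c_0$, for a sufficiently small $c_0$ depending only on $\xi$.

### 3.1. Main theorems

**Theorem 3.1.** *(Matrix $\ell_1$ and spectral norm rates) Under (C1) and (C2), with probability at least $1-C/d$,*

$$\|\hat\Omega-\Omega\|_2\le\|\hat\Omega-\Omega\|_1\le Cs\left(\sqrt{\frac{\log d}n}+\varepsilon\log\frac1\varepsilon\right).$$

The default $\varepsilon=\delta/\log n$ satisfies $\bar\varepsilon\le\delta$ and makes Algorithm 1 completely tuning-free. If $n\ge Cs\log d$, its error is then at most $Cs\delta$ whenever each column has at most $\sqrt{n\log d}/\log n$ bad cells.

**Corollary 3.2.** *(Frobenius norm rate) Under (C1) and (C2), with probability at least $1-C/d$,*

$$\|\check\Omega-\Omega\|_F\le C\sqrt{ds}\,\Delta.$$

*If $\varepsilon=0$, this bound and Theorem 3.1 also hold when $\hat\sigma_j^2$ is the mean squared residual, as in gRankLasso.*

Thus gRankLasso attains the optimal Frobenius rate on clean data, which answers a question of Tran & Yu (2022). The second estimator reduces the contamination terms further.

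**Theorem 3.3.** *(Refined rates) Under (C1) and $s\log d\le n$, with probability at least $1-C/d$,*

$$\|\tilde\Omega-\Omega\|_2\le C(s\delta+\sqrt s\,M_*\bar\varepsilon),\qquad \|\tilde\Omega-\Omega\|_F\le C\sqrt d\,(\sqrt s\,\delta+\bar\varepsilon).$$

**Theorem 3.4.** *(Lower bounds) Let $M_d\ge2$, $d\ge s^3$ and $\varepsilon n\ge12\log d$. For each inequality below and every estimator $\Omega^\circ$, there are an $\Omega$ and a contamination satisfying (C1) under which the inequality holds with probability at least $1/3$:*

$$\begin{aligned}\|\Omega^\circ-\Omega\|_1&\ge c\min(1,s\varepsilon),\\ \|\Omega^\circ-\Omega\|_2&\ge c\min(1,\sqrt s\,M_*\varepsilon),\\ \|\Omega^\circ-\Omega\|_F&\ge c\sqrt d\,\varepsilon.\end{aligned}$$

If $\varepsilon n<12\log d$, the sampling terms dominate our upper bounds. These terms, $s\delta$ and $\sqrt{ds}\,\delta$, are already minimax lower bounds for clean data when $d\ge n^b$ for some $b>1$ and $s=o(n^{1/2}(\log d)^{-3/2})$. This is shown by Cai et al. (2016), whose construction lies in our class when their norm parameter equals 2. In that range, with $M_d\ge2$, $d\ge s^3$ and operator norm rates below one, all three minimax rates are therefore determined up to $\log(1/\varepsilon)$.

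Algorithm 1 is nearly minimax in the $\ell_1$ norm for every such $M_d$, and in the spectral norm when $M_d\gtrsim\sqrt s$. For bounded $M_d$, Theorem 3.3 allows spectral consistency with $\bar\varepsilon=o(s^{-1/2})$. At such levels, a typical row can have many bad cells within a single neighborhood of the graph.

Some input such as $\varepsilon$ is unavoidable under heavy contamination. The proof of Theorem 3.4 shows that, for $12\delta^2\le\varepsilon\le1/s$, contaminated data from $\Omega=I$ can imitate clean data from a star of degree $s$ at $\ell_1$ distance $cs\varepsilon$. An estimator satisfying Theorem 3.1 at both parameter pairs $(1,\varepsilon)$ and $(s,0)$ would force $s\varepsilon\le C(\bar\varepsilon+s\delta)$. This fails when $\varepsilon\gg\delta$ and $s\gg\log(1/\varepsilon)$.

### 3.2. Comparison to existing methods

*Table 1. Error bounds over $\mathcal M(s,M_d)$, up to constants.*

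| Method | Bad cells allowed | $\ell_1$ norm | Spectral norm | Polynomial time |
|---|---|---|---|---|
| gRankLasso | no | $sM_d\delta$ | $sM_d\delta$ | yes |
| Scaled Lasso | no | $s\delta$ | $s\delta$ | yes |
| Robust CLIME | yes | $sM_d^2(\delta+\varepsilon)$ | $sM_d^2(\delta+\varepsilon)$ | yes |
| Algorithm 1 | yes | $s(\delta+\bar\varepsilon)$ | $s(\delta+\bar\varepsilon)$ | yes |
| Section 2.3 | yes | not studied | $s\delta+\sqrt sM_*\bar\varepsilon$ | not known |

At $\varepsilon=0$, our rate is new for gRankLasso but equals that of the scaled Lasso. The advance over the wider literature concerns $\varepsilon>0$. For $M_d\asymp\sqrt s$, the robust CLIME bound tends to zero only if $\varepsilon=o(s^{-2})$. Theorem 3.1 allows $\bar\varepsilon=o(s^{-1})$, and Theorem 3.4 shows that $\varepsilon=o(s^{-1})$ is necessary. For bounded $M_d$, the earlier $\ell_1$ bound avoids our logarithm, while Theorem 3.3 gains a factor $\sqrt s/\log(1/\varepsilon)$ in the spectral contamination term.

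Plug-in analyses use a covariance estimate with entrywise error of order $\delta+\varepsilon$. The next result shows that this information alone cannot yield Theorem 3.1.

**Proposition 3.5.** *Let $M_d\ge2$ and $2\le s<d$. There are $\Omega,\Omega'\in\mathcal M(s,M_d)$ with*

$$\|\Omega^{-1}-\Omega'^{-1}\|_{\max}\le\varepsilon,\qquad \|\Omega-\Omega'\|_1\ge c\min(1,sM_*\varepsilon).$$

Several ingredients have precedents. Chen et al. (2013) treat columnwise corruption budgets in sparse regression, using trimmed inner products. Dalalyan & Thompson (2019) show that a penalized Lipschitz loss handles corrupted responses when the design is clean. Liu et al. (2021) describe coordinate-level adversaries through couplings, in the setting of mean estimation. Our main new tools are a stability bound for the rank loss (Lemma A.5), a criterion for coupling two Gaussian laws with different covariances (Lemma A.7), and the construction in Lemma A.8.

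## 4. Discussion

Clipping makes gRankLasso provably robust to adversarial cells, with an $\ell_1$ rate that is optimal up to $\log(1/\varepsilon)$. The cost of contamination differs across the three norms, and depends on $M_d$ only in the spectral norm.

Two gaps remain. We have not removed the factor $\log(1/\varepsilon)$, and we do not know whether Theorem 3.3 can be attained in polynomial time. The constants in Algorithm 1 were chosen for the proofs, and we report no numerical experiments.

## A. Proofs

### A.1. Preliminaries

Let $\mathcal T(r,R)=\{\gamma:\|\gamma\|_2\le r,\ \|\gamma\|_1\le R\}$. For Algorithm 1, put

$$E=Y-Z,\qquad \zeta=\max_i\|E_{*,i}\|_1/n.$$

When $j$ is fixed, we drop it from $\beta^{(j)}$, $\eta^{(j)}$ and $\sigma_j$, and define

$$F(\gamma)=Q(\eta-Z_{*,-j}\gamma)-Q(\eta).$$

Condition (C1) gives $\xi^{-1}\le\sigma^2\le\xi$ and $\|\beta\|_1\le\xi^2\sqrt s$. We read $\varepsilon L$ as zero when $\varepsilon=0$.

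For the lower bounds, we use the following norm on symmetric matrices:

$$\|S\|_\diamond=\min\Big\{\max_i\|B_{i,*}\|_2:\ S=B+B^T\Big\}.$$

It is at most the largest Euclidean row norm of $S$, and hence at most $\|S\|_2$.

### A.2. Technical lemmas

**Lemma A.1.** *Let $W$ have at most $d$ columns and $n$ i.i.d. centered Gaussian rows, whose covariance has spectral norm at most $\xi$. Let $0<r\le R$ and $1\le m\le n$. With probability at least $1-d^{-2}$,*

$$\max_{|J|\le m}\sup_{\gamma\in\mathcal T(r,R)}\|(W\gamma)_J\|_2\le C\{r\sqrt{m\log(en/m)}+R\sqrt{\log d}\}.$$

*Proof.* Fix $J$ of size $m$. Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) bounds the expected supremum by $C(r\sqrt m+R\sqrt{\log d})$. The supremum is a $\sqrt\xi\,r$-Lipschitz function of a standard Gaussian matrix. Apply Gaussian concentration and a union bound over at most $(en/m)^m$ sets. ∎

**Lemma A.2.** *(Clipping) Under (C1) and (C2), with probability at least $1-C/d$,*

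$$\zeta\le C(\varepsilon L+\delta^2),\qquad \zeta\le\hat\zeta,\qquad c\bar\varepsilon\le\hat\zeta\le C\Delta.$$

*Proof.* The case $\varepsilon=0$ is trivial. Otherwise $L\ge2$. Let $G_{li}=Z_{li}/\sqrt{\Sigma_{ii}}$.

By Hoeffding's inequality, with probability at least $1-2de^{-cn}$, every column has a fraction below $0.44$ of entries with $|G_{li}|\le1/2$, and a fraction above $0.56$ with $|G_{li}|\le1$. Contamination changes these fractions by at most $0.05$. Therefore $\max_i\sqrt{\Sigma_{ii}}\le\hat v\le2\sqrt\xi$, and

$$|E_{li}|\le2\hat vL\,1\{X_{li}\ne Z_{li}\}+\hat v(|G_{li}|-L)_+.$$

Since $\mathbb P(|G_{li}|>x)\le e^{-x^2/2}$,

$$\mathbb E e^{(|G_{li}|-L)_+}\le1+\int_0^\infty e^{x-L^2/2-Lx}\,dx\le1+\varepsilon.$$

Markov's inequality gives $\sum_l(|G_{li}|-L)_+\le n\varepsilon+2\log d$ for all $i$, with probability at least $1-1/d$. Hence $\zeta\le\hat v\{(2L+1)\varepsilon+2\delta^2\}$. The claims follow because $2L+1\le3\log(1/\varepsilon)$. ∎

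**Lemma A.3.** *(Penalty) Let $\lambda_j^0=2\max_b\|Z_{*,-j}^T\phi_{\pi_b}\|_\infty$. With probability at least $1-Cd^{-2}$,*

$$c\delta\le\lambda_j^0\le C\delta,\qquad F(\gamma)\ge-\tfrac12\lambda_j^0\|\gamma\|_1\quad\text{for all }\gamma.$$

*On this event and that of Lemma A.2, $\lambda_j\ge\lambda_j^0+4\zeta$ and $c\Delta\le\lambda_j\le C\Delta$.*

*Proof.* We use the pivotal argument of Wang et al. (2020). Given $Z_{*,-j}$, the rank permutation $\pi_0$ of $\eta$ is exchangeable with $\pi_1,\dots,\pi_{d^2}$. Thus $\|Z_{*,-j}^T\phi_{\pi_0}\|_\infty\le\lambda_j^0/2$, except with probability at most $d^{-2}$. By (3), $F(\gamma)\ge-\phi_{\pi_0}^TZ_{*,-j}\gamma$, which gives the bound on $F$.

We have $1/n\le\|\phi_\pi\|_2^2\le4/n$. Given $\pi_b$, the vector $Z_{*,-j}^T\phi_{\pi_b}$ is therefore Gaussian with covariance between $I/(\xi n)$ and $4\xi I/n$. A union bound gives $\lambda_j^0\le C\delta$. Anderson's inequality gives

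$$\mathbb P(\lambda_j^0\le2\delta/\sqrt\xi)\le\mathbb P(|N(0,1)|\le\sqrt{\log d})^{d-1}\le Cd^{-2}.$$

Finally, $\|\phi_\pi\|_\infty\le2/n$ implies $|\lambda_j-8\hat\zeta-\lambda_j^0|\le4\zeta$. Hence $\lambda_j^0+4\hat\zeta\le\lambda_j\le\lambda_j^0+12\hat\zeta$. ∎

**Lemma A.4.** *(Clean loss) Fix $R>0$. With probability at least $1-d^{-2}$, every $\gamma\in\mathcal T(1,R)$ satisfies*

$$c\|\gamma\|_2^2-C\delta R\le F(\gamma)\le C\|\gamma\|_2^2+C\delta R.$$

*Proof.* The mean is

$$\mathbb EF(\gamma)=\frac2{\sqrt\pi}\left\{\sqrt{\sigma^2+\gamma^T\Sigma_{-j,-j}\gamma}-\sigma\right\}.$$

It lies between $c\|\gamma\|_2^2$ and $C\|\gamma\|_2^2$ when $\|\gamma\|_2\le1$.

Let $V=\sup_{\|\gamma\|_1\le R}|F(\gamma)-\mathbb EF(\gamma)|$ and $N=\lfloor n/2\rfloor$. Let $z_l$ denote the rows of $Z_{*,-j}$. The U-statistic $F$ is an average, over permutations of the sample, of means over $N$ disjoint pairs. Each summand is a 1-Lipschitz function of $(z_l-z_{l'})^T\gamma$ that vanishes at zero. Jensen's inequality, symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) give, for $t>0$ and independent random signs $\rho_l$,

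$$\mathbb Ee^{tV}\le\mathbb E\exp\left(4tR\Big\|\frac1N\sum_{l\le N}\rho_l(z_{2l}-z_{2l-1})\Big\|_\infty\right)\le2d\exp(16\xi t^2R^2/N).$$

Chernoff's bound yields $V\le C\delta R$. ∎

### A.3. Main lemmas

**Lemma A.5.** *(Stability of the rank loss) Suppose that every interval of length $t\ge0$ contains at most $Cn(t+\delta)$ entries of $\eta$. For $a,g\in\mathbb R^n$ and $1\le m\le n$, put $\bar a=\|a\|_1/n$ and $H=\max_{|J|=m}\|g_J\|_1/n$. Then*

$$|Q(\eta+a+g)-Q(\eta+a)-Q(\eta+g)+Q(\eta)|\le C\{(1+\bar an/m)H+\bar a\delta\}.$$

*Proof.* Let $\tau$ be the $m$-th largest value of $|g_l|$, so that $\tau\le nH/m$. Clipping $g$ to $[-\tau,\tau]$ moves it by at most $nH$ in $\ell_1$. This changes the left side by at most $4H$. It remains to prove the bound $C\bar a(\tau+\delta)$ when $\|g\|_\infty\le\tau$.

For real $x,y,z$, the quantity $|x+y+z|-|x+y|-|x+z|+|x|$ has absolute value at most $2\min(|y|,|z|)$. It vanishes when $|x|>|y|+|z|$. A pair $l,l'$ with $|a_l|\ge|a_{l'}|$ therefore contributes at most

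$$4\min(|a_l|,\tau)\,1\{|\eta_l-\eta_{l'}|\le4\max(|a_l|,\tau)\}$$

to the sums in (3). Summing first over $l'$ and normalizing, we obtain the bound

$$\frac Cn\sum_l\min(|a_l|,\tau)\{\max(|a_l|,\tau)+\delta\}\le C\bar a(\tau+\delta).\qquad∎$$

**Lemma A.6.** *(Column errors) Under (C1) and (C2), with probability at least $1-C/d$, for all $j$,*

$$\|\check\Omega_{*,j}-\Omega_{*,j}\|_2\le C\sqrt s\,\Delta,\qquad \|\check\Omega_{*,j}-\Omega_{*,j}\|_1\le Cs\Delta.$$

*Proof.* Work on the event of Lemma A.2, and fix $j$. Each further event used below fails with probability at most $Cd^{-2}$, so a union bound over $j$ suffices. Put

$$r=K_2\sqrt s\,\Delta,\qquad R=K_1\sqrt s\,r,\qquad p=\sqrt s(\varepsilon L+\delta^2).$$

Here $1/n\le p\le\sqrt s\,\Delta$. We choose $K_1\ge1$ first, then $K_2\ge1$, and finally $c_0$ small enough that $r\le1$ and $K_1\sqrt p\le1$. In Steps 1 and 2, the constants $c$ and $C$ do not depend on $K_1$ or $K_2$.

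*Step 1: comparison with the clean loss.* Let $a=E_{*,j}-E_{*,-j}\beta$. Then $\bar a\le\zeta(1+\|\beta\|_1)\le Cp$. The residual at $\beta+\gamma$ is $\eta+a-Z_{*,-j}\gamma-E_{*,-j}\gamma$. Let $\tilde F(\gamma)$ be its rank loss minus $Q(\eta+a)$.

The Dvoretzky–Kiefer–Wolfowitz inequality verifies the hypothesis of Lemma A.5. Take $g=-Z_{*,-j}\gamma$ and $m=\lceil np\rceil$ there. By Cauchy–Schwarz and Lemma A.1, uniformly over $\gamma\in\mathcal T(r,R)$,

$$H\le C\{rp\sqrt{\log(e/p)}+\sqrt p\,\delta R\}\le C\sqrt s\,\Delta r.$$

The last inequality uses $K_1\sqrt p\le1$ and

$$p\sqrt{\log(e/p)}\le\sqrt s\,\{\varepsilon L\sqrt{\log(e/\varepsilon)}+\delta^2\sqrt{\log(e/\delta^2)}\}\le C\sqrt s\,\Delta.$$

Also $\bar a\delta\le C\sqrt s\,\Delta r$ and $Q(E_{*,-j}\gamma)\le2\zeta\|\gamma\|_1$. Hence

$$|\tilde F(\gamma)-F(\gamma)|\le2\zeta\|\gamma\|_1+C\sqrt s\,\Delta r\qquad\text{on }\mathcal T(r,R). \tag{5}$$

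*Step 2: the regression coefficients.* The convex function

$$\Phi(\gamma)=\tilde F(\gamma)+\lambda_j(\|\beta+\gamma\|_1-\|\beta\|_1)$$

vanishes at zero and is minimized by $\hat\gamma=\hat\beta^{(j)}-\beta$. Suppose $\hat\gamma\notin\mathcal T(r,R)$. Then some $\gamma$ on the boundary of $\mathcal T(r,R)$ has $\Phi(\gamma)\le0$.

Sparsity gives $\|\beta+\gamma\|_1-\|\beta\|_1\ge\|\gamma\|_1-2\sqrt s\,r$. By (5) and $\lambda_j\le C\Delta$,

$$F(\gamma)+(\lambda_j-2\zeta)\|\gamma\|_1\le C\sqrt s\,\Delta r. \tag{6}$$

By Lemma A.3, the left side is at least $\lambda_j\|\gamma\|_1/2\ge c\Delta\|\gamma\|_1$. Thus $\|\gamma\|_1\le C\sqrt s\,r<R$ for large $K_1$, and so $\|\gamma\|_2=r$.

Lemma A.4 and (6) now give $cr^2\le C(1+K_1)\sqrt s\,\Delta r$. This is false for large $K_2$. Therefore $\hat\gamma\in\mathcal T(r,R)$.

*Step 3: the scale.* The function $Q$ is $2/\sqrt n$-Lipschitz in the Euclidean norm, and $\mathbb EQ(\eta)=2\sigma/\sqrt\pi$. Gaussian concentration gives $|Q(\eta)-\mathbb EQ(\eta)|\le C\delta$. By (5), Lemma A.4 and (C2),

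$$|\hat\sigma_j-\sigma|\le C\{\delta+\bar a+|\tilde F(\hat\gamma)|\}\le C\sqrt s\,\Delta\le\sigma/2.$$

Extend $\hat\gamma$ by a zero in position $j$. Then

$$\check\Omega_{*,j}-\Omega_{*,j}=(\sigma^2/\hat\sigma_j^2-1)\Omega_{*,j}-\hat\sigma_j^{-2}\hat\gamma.$$

Both claims follow from $\|\Omega_{*,j}\|_2\le\xi$ and $\|\Omega_{*,j}\|_1\le\xi\sqrt{s+1}$. ∎

**Lemma A.7.** *(Coupling) Let $\Sigma,\Sigma'\succeq\xi^{-1}I$. There is a coupling of $z\sim N_d(0,\Sigma)$ and $z'\sim N_d(0,\Sigma')$ with*

$$\max_j\mathbb P(z_j\ne z_j')\le2\xi\|\Sigma'-\Sigma\|_\diamond.$$

*Proof.* Write $\Sigma'-\Sigma=B+B^T$, where the rows of $B$ have norm at most $b=\|\Sigma'-\Sigma\|_\diamond$. Let $p_t$ be the centered Gaussian density with covariance $(1-t)\Sigma+t\Sigma'$. Its precision matrix satisfies $\Omega_t\preceq\xi I$. The heat equation gives $\partial_tp_t=\sum_jh_j$, where

$$h_j=\partial_j\sum_kB_{jk}\partial_kp_t=\{(\Omega_tx)_j(B\Omega_tx)_j-(B\Omega_t)_{jj}\}\,p_t.$$

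Thus $\int h_j\,dx_j=0$, and Cauchy–Schwarz gives $\int|h_j|\,dx\le2\xi b$.

Take positive weights $w_j$ summing to one, and consider the metric $\sum_jw_j1\{x_j\ne y_j\}$. A measurable 1-Lipschitz function $f$ for this metric is bounded, and it oscillates by at most $w_j$ in coordinate $j$. Integrating first in $x_j$ gives $|\int fh_j|\le2\xi bw_j$. Summing over $j$ and integrating in $t$ gives $|\int f(p_1-p_0)|\le2\xi b$.

By Kantorovich–Rubinstein duality for lower semicontinuous metrics (Villani, 2003, Theorem 1.14), the infimum over couplings of $\sum_jw_j\mathbb P(z_j\ne z'_j)$ is at most $2\xi b$. Continuity extends this to nonnegative weights. The couplings form a weakly compact convex set, on which each $\mathbb P(z_j\ne z'_j)$ is affine and lower semicontinuous. Sion's minimax theorem now gives one coupling that works for all weights. ∎

**Lemma A.8.** *(A hard pair) Let $q\ge2$ be a power of two, and let $\theta=(1-\xi^{-1})/8$. There are symmetric matrices $A$ and $D$ of order $q^2+4q^3$, each with at most $2q$ nonzero entries per column, such that*

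$$\|A\|_2\le2,\qquad \|A\|_1\le2\sqrt q,\qquad c\sqrt q\le\|D\|_2\le\|D\|_1\le C\sqrt q.$$

*Moreover, for $0\le t\le c/\sqrt q$,*

$$\|(I-\theta A+tD)^{-1}-(I-\theta A)^{-1}\|_\diamond\le Ct/\sqrt q.$$

*Proof. Step 1: a product of sparse orthogonal matrices.* We use the classical Fourier factorization of the finite Radon transform. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Define matrices indexed by $(x,y),(x',y')\in\mathbb F_q^2$ through their entries:

$$O_1=1\{x=x'\}\frac{\chi(yy')}{\sqrt q},\qquad O_2=1\{y=y'\ne0\}\frac{\chi(yxx')}{\sqrt q}+1\{y=y'=0,\ x=x'\},$$

$$N=1\{y+y'=xx'\},\qquad \Pi=1\{x=x'\}/q.$$

The matrices $O_1$, $O_2$ and $U=O_1O_2O_1$ are symmetric and orthogonal. The matrix $\Pi$ is a projection with rows of norm $q^{-1/2}$, and $N$ has $q$ ones in each row.

Let $u$ be the unit vector with all entries $1/q$. The entries of $U$ are $q^{-3/2}\sum_{z\ne0}\chi(z(y+xx'+y'))+1\{x=x'\}/q$. Consequently,

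$$N/\sqrt q=U-\Pi+\sqrt q\,uu^T. \tag{7}$$

Also $O_2O_1u=O_1u=q^{-1/2}1\{y=0\}$, and $Uu=\Pi u=u$.

*Step 2: the matrices.* Use five layers of coordinates. Layer 0 is $\mathbb R^{q^2}$, and layers 1 to 4 are copies of $\mathbb R^{q^2}\otimes\mathbb R^q$. Let $f\in\mathbb R^q$ have all entries $q^{-1/2}$. Let $A$ be symmetric and block tridiagonal, with zero diagonal blocks and

$$A_{10}=I\otimes f,\qquad A_{21}=A_{43}=O_1\otimes I,\qquad A_{32}=O_2\otimes I.$$

These blocks have spectral norm one. Each of their rows and columns has at most $q$ nonzero entries and absolute sum at most $\sqrt q$. This gives the claims on $A$.

Define isometries $P_i$ from $\mathbb R^{q^2}$ into layer $i$ by

$$P_0z=z,\quad P_1z=z\otimes f,\quad P_2z=O_1z\otimes f,\quad P_3z=O_2O_1z\otimes f,\quad P_4z=Uz\otimes f.$$

For $i\ge1$, the rows of $P_i$ have norm at most $q^{-1/2}$. We have $AP_i=P_{i-1}+P_{i+1}$, with $P_{-1}=P_5=0$. Hence $\Sigma=(I-\theta A)^{-1}$ satisfies $\Sigma P_k=\sum_ig_{ik}P_i$. Here $(g_{ik})=(I-\theta A_0)^{-1}$, where $A_0$ is the adjacency matrix of the path on $\{0,\dots,4\}$. The $g_{ik}$ are positive and depend only on $\xi$.

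Set $\kappa=2g_{04}/g_{00}$ and

$$D=\kappa P_0(N/\sqrt q)P_0^T-P_4UP_0^T-P_0UP_4^T.$$

Since $U^2=I$, the map $P_4U$ is $I\otimes f$ placed in layer 4. Thus $D$ has the stated sparsity, and $\|D\|_1\le(\kappa+1)\sqrt q$. Its quadratic form at $P_0u$ equals $\kappa\sqrt q$, which gives the lower bound on $\|D\|_2$.

*Step 3: the change in covariance.* Let $D_0=D-\kappa\sqrt q\,P_0uu^TP_0^T$. By (7), $\|D_0\|_2\le C$ and

$$\Sigma D_0\Sigma=\sum_{i,k}P_iT_{ik}P_k^T,\qquad T_{ik}=\kappa g_{i0}g_{k0}(U-\Pi)-(g_{i4}g_{k0}+g_{i0}g_{k4})U.$$

Every $T_{ik}$ has spectral norm at most $C$, and the choice of $\kappa$ gives $T_{00}=-\kappa g_{00}^2\Pi$. Each term with $i\ge k$ therefore has rows of norm at most $C/\sqrt q$. The remaining terms are transposes of these, so $\|\Sigma D_0\Sigma\|_\diamond\le C/\sqrt q$.

Put $\Sigma''=(I-\theta A+tD_0)^{-1}$ and $\Sigma'=(I-\theta A+tD)^{-1}$. Both have spectral norm at most 2 in the stated range of $t$. The resolvent identity gives

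$$\Sigma''-\Sigma=-t\Sigma D_0\Sigma+t^2\Sigma D_0\Sigma''D_0\Sigma,\qquad \Sigma'-\Sigma''=-t\kappa\sqrt q\,(\Sigma''P_0u)(\Sigma'P_0u)^T.$$

The first difference has $\diamond$-norm at most $C(t/\sqrt q+t^2)\le Ct/\sqrt q$.

For the second, the unit vectors $P_0u,\dots,P_4u$ have disjoint supports and entries bounded by $1/q$. Their span is invariant under $A$ and $D_0$, and hence under $\Sigma''$. Thus $\|\Sigma''P_0u\|_\infty\le2/q$. The rows of $\Sigma'-\Sigma''$ therefore have norm at most $Ct/\sqrt q$. ∎

### A.4. Main theorems

**Theorem 3.1 and Corollary 3.2**

*Proof.* Since $\Omega$ is symmetric, Step 4 of Algorithm 1 gives $\|\hat\Omega-\Omega\|_1\le2\|\check\Omega-\Omega\|_1$. The spectral norm of a symmetric matrix is at most its $\ell_1$ norm. Both bounds now follow from Lemma A.6.

Suppose $\varepsilon=0$ and $\hat\sigma_j^2$ is the mean squared residual. Only the scale bound in Step 3 of Lemma A.6 changes. Lemma A.1 with $m=n$ and chi-square concentration give

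$$|\hat\sigma_j-\sigma|\le\frac{\|Z_{*,-j}\hat\gamma\|_2}{\sqrt n}+\left|\frac{\|\eta\|_2}{\sqrt n}-\sigma\right|\le C(r+R\delta+\delta)\le C\sqrt s\,\delta.\qquad∎$$

**Theorem 3.3**

*Proof.* For large $K$, the true pair $(Z,\Omega)$ is regular with probability at least $1-C/d$. Indeed, for fixed $u$ and $w$, the first expression in (4) is an average of independent centered subexponential variables. Apply Bernstein's inequality on $1/4$-nets of the unit spheres of every pair of supports. The total log-cardinality is at most $Cs\log d\le Cn$. The other two conditions follow from Lemma A.1 applied to $Z$ and $Z\Omega$, with $m=\lfloor2\varepsilon n\rfloor$, $r=1$, and $R=1$ or $\sqrt{2s+1}$. They are trivial if $m=0$.

Let $(Z',\Omega')$ be any regular pair. Put

$$D=\Omega'-\Omega,\qquad W=Z'-Z,\qquad S=Z^TZ/n,\qquad S'=Z'^TZ'/n,\qquad \Sigma'=\Omega'^{-1}.$$

Then $S'-S=(W^TZ+Z'^TW)/n$. Each column of $W$ has at most $2\varepsilon n$ nonzero entries. Cauchy–Schwarz on its support and (4) give, for $w\in\mathcal U\cup\Omega\mathcal U$,

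$$\frac{\|W^TZw\|_\infty}n\le2K\sqrt{(\bar\varepsilon+\delta^2)(\bar\varepsilon+s\delta^2)}\le b:=2K\{\bar\varepsilon+\sqrt s\,\delta(2\sqrt{\bar\varepsilon}+\delta)\}. \tag{8}$$

The same bound holds with $(Z',\Omega')$ in place of $(Z,\Omega)$.

*Spectral norm.* Direct expansion gives $D=B'^T-B$, where

$$B=\Omega'(S-\Sigma+W^TZ/n)\Omega,\qquad B'=\Omega(S'-\Sigma'-W^TZ'/n)\Omega'.$$

The rows of $\Omega$ and $\Omega'$ are $(s+1)$-sparse, with Euclidean norm at most $\xi$ and $\ell_1$ norm at most $2\xi M_*$. By (4) and (8), for every $u\in\mathcal U$,

$$\max(\|Bu\|_\infty,\|B'u\|_\infty)\le b':=C(\sqrt s\,\delta+M_*b).$$

Let $P$ be the indicator matrix of the support of $D$, and let $\circ$ denote the entrywise product. The matrix $P$ is symmetric, with at most $2s+1$ ones per row. Hence every row of $P\circ B$ has norm at most $b'$, and

$$\|(P\circ B)x\|_2^2\le b'^2\sum_{i,k}P_{ik}x_k^2\le(2s+1)b'^2\|x\|_2^2.$$

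The same holds for $B'$. Since $D=(P\circ B')^T-P\circ B$, we obtain $\|D\|_2\le C(s\delta+\sqrt s\,M_*b)$.

As $\|D\|_2\le\xi$, we may assume $s\delta+\sqrt s\,M_*\bar\varepsilon\le1$. Then $M_*\sqrt{\bar\varepsilon}\le1$ and $M_*\delta\le1$. Thus $M_*b\le C(M_*\bar\varepsilon+\sqrt s\,\delta)$, which proves the spectral bound.

*Frobenius norm.* We have $\Sigma-\Sigma'=\Sigma D\Sigma'$. Using the symmetry of $D$, and applying (4) and (8) row by row,

$$\begin{aligned}\xi^{-2}\|D\|_F^2&\le\langle D,\Sigma-\Sigma'\rangle=\langle D,(\Sigma-S)+(S'-\Sigma')-W^T(Z+Z')/n\rangle\\&\le2(K\sqrt s\,\delta+b)\sum_i\|D_{i,*}\|_2\le C(\sqrt s\,\delta+\bar\varepsilon)\sqrt d\,\|D\|_F.\qquad∎\end{aligned}$$

**Theorem 3.4**

*Proof.* Suppose $\Omega,\Omega'\in\mathcal M(s,M_d)$ satisfy

$$\|\Omega'^{-1}-\Omega^{-1}\|_\diamond\le\varepsilon/(4\xi). \tag{9}$$

Couple their samples $Z$ and $Z'$ independently row by row, using Lemma A.7. By Chernoff's bound, some column has more than $\varepsilon n$ disagreements with probability at most $de^{-\varepsilon n/6}\le1/3$.

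Under $\Omega$, let the adversary draw $Z'$ given $Z$, and report $Z'$ if (1) permits and $Z$ otherwise. Under $\Omega'$, leave the data clean. The two observed laws are within total variation distance $1/3$. In any norm, every estimator thus has error at least $\|\Omega'-\Omega\|/2$ with probability at least $1/3$ under one of them. It remains to construct pairs satisfying (9). Below, $c_1>0$ is a sufficiently small constant.

*Frobenius norm.* Take $\Omega=I$ and $\Omega'=(1+c_1\varepsilon)I$.

*Matrix $\ell_1$ norm.* Let $e_1$ be the first basis vector, and let $w$ be the indicator of $\{2,\dots,s+1\}$. The matrix $D=we_1^T+e_1w^T$ satisfies $\|D\|_\diamond\le1$, $\|D\|_2=\sqrt s$ and $\|D\|_1=s$.

Take $\Omega=I$ and $\Omega'=I+tD$, with $t=c_1\min(\varepsilon,1/s)$. Both belong to the class. The resolvent identity gives $\|\Omega'^{-1}-I\|_\diamond\le t+Cst^2\le Ct$, so (9) holds. The $\ell_1$ distance is $st$. This pair also proves the spectral bound when $s<8$.

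*Spectral norm.* Let $s\ge8$. Let $q$ be the largest power of two not exceeding $\min(M_d^2,s/4)$, and put $k=\lfloor s/(4q)\rfloor$. Then $q\sqrt k\ge\sqrt s\,M_*/8$. Let $\Gamma$ be the $k\times k$ projection with all entries $1/k$. With $A$, $D$ and $\theta$ from Lemma A.8, set

$$\Omega=(I-\theta A)\otimes I_k,\qquad \Omega'=\Omega+tD\otimes\Gamma,\qquad t=c_1\min(\varepsilon\sqrt{qk},\,q^{-1/2}).$$

These matrices have order at most $5q^3k\le s^3$. Extend them to order $d$ by an identity block. Their degrees are at most $2q+2qk\le s$. For small $c_1$, their eigenvalues lie in $[1-3\theta,1+3\theta]$, and their $\ell_1$ norms are at most $1+2\theta\sqrt q+\theta\le M_d$. So both belong to the class.

Because $\Gamma$ is a projection,

$$\Omega'^{-1}-\Omega^{-1}=\{(I-\theta A+tD)^{-1}-(I-\theta A)^{-1}\}\otimes\Gamma.$$

The rows of $\Gamma$ have norm $k^{-1/2}$. Lemma A.8 therefore bounds the $\diamond$-norm of this difference by $Ct/\sqrt{qk}\le Cc_1\varepsilon$, which gives (9). Finally,

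$$\|\Omega'-\Omega\|_2\ge ct\sqrt q\ge c\min(1,\sqrt s\,M_*\varepsilon).\qquad∎$$

**Proposition 3.5**

*Proof.* Let $m=\lfloor s/2\rfloor$, $q=\min(\lfloor M_d^2\rfloor,m)$ and $\theta=(1-\xi^{-1})/8$. Let $f$ and $g$ be the normalized indicators of disjoint subsets of $\{2,\dots,d\}$, of sizes $q$ and $m$. For a small constant $c_1$, set

$$\Omega=I-\theta(e_1f^T+fe_1^T),\qquad \Omega'^{-1}=\Omega^{-1}+t(fg^T+gf^T),\qquad t=c_1\min(\varepsilon\sqrt{qm},\,s^{-1/2}).$$

The covariances differ entrywise by at most $t/\sqrt{qm}\le\varepsilon$. Both precision matrices equal the identity outside a block of order at most $s+1$. Also $\|\Omega'-\Omega\|_2\le Ct$, so $\|\Omega'-\Omega\|_1\le C\sqrt s\,t\le Cc_1$. Hence both belong to the class.

The resolvent identity gives $g^T(\Omega'-\Omega)e_1\ge\theta t-Ct^2\ge\theta t/2$. Since $\|g\|_\infty=m^{-1/2}$,

$$\|\Omega'-\Omega\|_1\ge\sqrt m\,\theta t/2\ge c\min(1,sM_*\varepsilon).\qquad∎$$
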